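\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Rem}{Remark}[section]
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}

\def\bbe{\mathbb E}
\def\bbp{\mathbb P}
\def\bbr{\mathbb R}
\def\bbz{\mathbb Z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The size of the rows in the limiting shape of a cyclic Markov random word}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consider a word of length $n$ generated by a stationary, irreducible, aperiodic, cyclic Markov chain on $m$ ordered letters. As $n\to\infty$, its centered and scaled RSK shape has a limit, which for $m\ge4$ need not be a GUE spectrum. For every such chain and every $r\le m/2$, we determine the expected sum of the first $r$ rows of this limit, up to factors independent of the chain, of $m$, and of $r$. The answer is an explicit norm of a sequence built from the eigenvalues of the chain. It is the $\ell^{4/3}$ norm for the longest increasing subsequence, the $\ell^2$ norm for the top half of the diagram, and an interpolation norm in between. In particular, the normalized expected rows of the limit always have tails bounded by $2e^{-cx^4}$, and the lazy walk on a cycle shows that the exponent $4$ is optimal.
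\end{abstract}

\section{Introduction}

For a word of iid uniform letters from an ordered alphabet of size $m$, the shape of the Robinson-Schensted-Knuth (RSK) Young diagrams converges, after centering and scaling, to the spectrum of a traceless $m\times m$ element of the Gaussian Unitary Ensemble (GUE) \cite{TW,Jo}. For large $m$, the size of each row of the limit can thus be read from the semicircle law. Kuperberg \cite{Ku} conjectured that the same limit arises, up to scale, from any irreducible Markov chain whose transition matrix is cyclic, {\it i.e.}, circulant. Chistyakov and G\"otze \cite{ChG} proved this for $m=2$. Houdr\'e and Litherland \cite{HL1} gave an elementary proof, in which the scale appears as $\sqrt{(1+\lambda)/(1-\lambda)}$, where $\lambda$ is the nontrivial eigenvalue of the chain.

In \cite{HL2}, the same authors expressed the limiting shape as a Brownian functional for every $m$, and found that the conjecture holds for $m=3$ but fails in general for $m\ge4$. Recently, Houdr\'e and Kidonakis \cite{HK} gave a four-letter cyclic chain whose limiting top row is not the largest eigenvalue of any centered Gaussian $4\times4$ Hermitian matrix. These works ask when a matrix model exists. We ask what takes the place of the semicircle law and of the binary scale factor in general: {\it how large is each row of the limiting shape, in terms of the eigenvalues of the chain?}

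We answer this up to universal constants, for stationary, irreducible, aperiodic, cyclic chains. Let $\lambda_k$ be the eigenvalue of the $k$th Fourier mode, let $R^r_n$ be the length of the $r$th row for a word of length $n$, and let $Y_r$ be the limit in law of $(R_n^r-n/m)/\sqrt n$. Set
$$
b_j^2\asymp\frac{2^j}{m^2}\sum_{2^j\le k<2^{j+1},\ k\le m/2}\frac{1-|\lambda_k|^2}{|1-\lambda_k|^2},
$$
and let $b_1^*\ge b_2^*\ge\cdots$ be the decreasing rearrangement of $(b_j)$. Theorem \ref{main} states that, for $1\le r\le m/2$ and $u=\lfloor\log_2(m/r)\rfloor$,
\begin{equation}\label{intro}
\frac{\bbe(Y_1+\cdots+Y_r)}{r}\asymp\Big(\sum_{i\le u}(b_i^*)^{4/3}\Big)^{3/4}+u^{1/4}\Big(\sum_{i>u}(b_i^*)^2\Big)^{1/2},
\end{equation}
and that $\bbe Y_r$ itself has this order when $r/m$ is below a universal constant. Here and throughout, $\lesssim$ and $\asymp$ hide universal constants only, and $c,C$ denote such constants. Neither reversibility nor any regularity of the spectrum is assumed. For iid letters, the right side of \eqref{intro} has order $1$, as the semicircle law requires. For the lazy walk on the cycle, it has order
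\begin{equation}\label{walk}
(\log m)^{1/2}\,\big(\log (m/r)\big)^{1/4}.
\end{equation}
Relative to the average over the top half of the diagram, no cyclic chain has expected rows of a larger order than this one.

The two extreme cases of \eqref{walk} have well-known relatives. For the walk, the derivative of the limiting noise in the alphabet direction is essentially a planar white noise. The exponent $3/4$ at $r=1$ is then that of Leighton and Shor \cite{LS}, and the exponent $1/2$ at $r=m/2$ is that of the matching theorems of Ajtai, Koml\'os and Tusn\'ady \cite{AKT} and of Shor \cite{Sh}. See \cite{Ta} for these results and for Talagrand's ``ultimate matching conjecture'', which proposes an interpolation of a similar kind for matchings, and see \cite{AGGT,COPW} for recent sharp constants. Related multiscale phenomena occur for increasing subsequences of walks on $\bbz$ \cite{ABP} and for last passage percolation in hierarchical environments \cite{GGN}. These works concern particular environments, essentially self-similar ones. The contribution of \eqref{intro} is to cover an arbitrary spectrum and an arbitrary number of rows, uniformly in both.

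Sections 2 and 3 set up the Brownian functional. Section 4 bounds the top row by Talagrand's approach to the Leighton-Shor theorem. Section 5 contains the main estimate, a bound for many rows which uses a concave potential in place of chaining. Section 6 constructs paths which match these bounds, and Section 7 gathers the results.

\section{Combinatorics}

Identify the alphabet with ${\cal A}_m=\{0,1/m,\dots,(m-1)/m\}$. A {\it path} is a nondecreasing, right-continuous map $\gamma:[0,1)\to{\cal A}_m$. An {\it $r$-family} consists of $r$ paths with $\gamma_1(t)<\cdots<\gamma_r(t)$ for all $t$. Given continuous functions $B(x,\cdot)$, $x\in{\cal A}_m$, put
\begin{equation}\label{V}
G(\gamma)=\int_0^1B(\gamma(t),dt),\qquad V_r=\max_{r\text{-families}}\ \sum_{i=1}^rG(\gamma_i),\qquad V_0=0 .
\end{equation}
Thus $G(\gamma)$ adds up, over $x$, the increment of $B(x,\cdot)$ on the interval $\{\gamma=x\}$. When $B(x,\cdot)$ counts the occurrences of $x$ in a word, the discrete-time version of $V_r$ is the total length of the first $r$ rows \cite[Theorem 3.1]{HL2}.

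To bound $V_r$ from below, one sufficiently spread out random path is enough.

\begin{lemma}\label{frac}
Fix $B$, and let $\gamma$ be a random path with $\bbp(\gamma(t)=x)\le1/r$ for all $t$ and $x$. Then $V_r\ge r\,\bbe G(\gamma)$.
\end{lemma}

\begin{proof}
For $0<y\le1$, let $\gamma^y(t)=\min\{x:\bbp(\gamma(t)\le x)\ge y\}$. This is nondecreasing in $t$, and has the law of $\gamma(t)$ when $y$ is uniform. Since $\bbe G(\gamma)=\sum_x\int\bbp(\gamma(t)=x)B(x,dt)$ involves only the one-time laws, it equals $\int_0^1G(\gamma^y)dy$. The hypothesis gives $\gamma^{y+1/r}(t)>\gamma^y(t)$. Hence, for $0<y\le1/r$, the right-continuous versions of $\gamma^{y+i/r}$, $0\le i<r$, form an $r$-family. Integrate over $y$.
\end{proof}

We also need a second form of the right side of \eqref{intro}. Let $b$ be a finite nonnegative sequence and $u\ge1$ an integer. Write $b=b'+b''$, where $b'$ retains the $u$ largest entries of $b$, and let
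$$
K_u(b)=\|b'\|_{4/3}+u^{1/4}\|b''\|_2,\qquad
\Pi_u(b)=\max\Big(\sum_g\|b\,{\bf 1}_{I_g}\|_2^{4/3}\Big)^{3/4}.
$$
The maximum is over collections of at most $u$ disjoint intervals $I_g$ of indices, and is attained by a partition. Note that
\begin{equation}\label{sup}
u^{3/4}\|b''\|_\infty\le\|b'\|_{4/3}.
\end{equation}
The quantity $K_u$ is Holmstedt's expression \cite{Ho} for the $K$-functional of $(\ell^{4/3},\ell^2)$, and the next lemma is a variant of one of Montgomery-Smith \cite{MS}.

\begin{lemma}\label{seq}
We have $K_u\asymp\Pi_u$, and $\Pi_u\le\Pi_{u'}\le(u'/u)^{3/4}\Pi_u$ for $u\le u'$.
\end{lemma}

\begin{proof}
For the second claim, keep the $u$ heaviest of the $u'$ intervals. The triangle and H\"older inequalities give $\Pi_u\le K_u$, and singletons give $\Pi_u\ge\|b'\|_{4/3}$. Let $S=\|b''\|_2^2$. If $\|b''\|_\infty^2\ge S/(2u)$, then \eqref{sup} gives $u^{1/4}\sqrt S\le\sqrt2\|b'\|_{4/3}$. Otherwise we can cut, from left to right, $u$ intervals on each of which $\sum (b_j'')^2$ lies in $[S/(2u),S/u]$. Then $\Pi_u\ge u^{1/4}\sqrt{S/2}$.
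\end{proof}

\section{Cyclic Markovian Alphabet}

Let $m\ge2$, and let $(X_n)_{n\ge0}$ be an irreducible, aperiodic chain on ${\cal A}_m$ with $\bbp(X_{n+1}=y\,|\,X_n=x)=p(y-x \bmod 1)$, started from its stationary law, which is uniform. Write $e(x)=e^{2\pi ix}$. The eigenvalues are $\lambda_k=\sum_xp(x)e(kx)$, and $|\lambda_k|<1$ for $0<k<m$. For $l\ge0$,
$$
\mbox{Cov}({\bf 1}_{X_0=x},{\bf 1}_{X_l=y})=\frac1{m^2}\sum_{k=1}^{m-1}\lambda_k^l\,e(k(x-y)).
$$
Summing over positive and negative lags, the asymptotic covariance of the letter counts is $\sum_{1\le k\le m/2}s_k\cos2\pi k(x-y)$, where
\begin{equation}\label{sk}
s_k=\frac{2-{\bf 1}_{k=m/2}}{m^2}\cdot\frac{1-|\lambda_k|^2}{|1-\lambda_k|^2}.
\end{equation}

For any nonnegative sequence $s=(s_k)_{1\le k\le m/2}$, extended by zero, a {\it noise with spectrum $s$} is a process
\begin{equation}\label{noise}
B(x,t)=\sum_k\sqrt{s_k}\,\big(W_k(t)\cos2\pi kx+W_k'(t)\sin2\pi kx\big),\qquad x,t\in\bbr,
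\end{equation}
where the $W_k,W_k'$ are independent two-sided standard Brownian motions. Its {\it amplitudes} are
\begin{equation}\label{bj}
b_j=\Big(2^j\sum_{2^j\le k<2^{j+1}}s_k\Big)^{1/2},\qquad 1\le2^j\le m/2 .
\end{equation}
For a real function $\gamma$ of bounded variation, $\int B(\gamma(t),dt)$ is defined termwise as a Riemann-Stieltjes integral. This definition is pathwise, so $\gamma$ may depend on $B$.

From now on, $V_r$ denotes the functional \eqref{V} of a noise. For the spectrum \eqref{sk}, Theorem 3.2 of \cite{HL2} states that, as $n\to\infty$,
\begin{equation}\label{limit}
\left(\frac{R_n^r-n/m}{\sqrt n}\right)_{1\le r\le m}\Rightarrow(Y_r)_{1\le r\le m},\qquad Y_r=V_r-V_{r-1}.
\end{equation}
In particular, $Y_1\ge\cdots\ge Y_m$ and $V_m=0$, so that $V_r$ is concave and nonnegative in $r$. The letters left vacant by an $r$-family form an $(m-r)$-family in reversed time. Since $\sum_{x\in{\cal A}_m}B(x,t)=0$, and since the noise is invariant in law under sign change and time reversal,
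\begin{equation}\label{sym}
Y_{m+1-r}\stackrel{\cal L}{=}-Y_r .
\end{equation}
Finally, spectra add when independent noises are added, so $\bbe V_r$ is subadditive in $s$. We shall apply one upper bound to $b'$ and another to $b''$, and for this reason the next two sections allow any spectrum.

\section{The Top Row}

We use two standard results. First, let $G$ be a centered Gaussian process on a set $T$, with canonical distance $d$, and let $T_i\subset T$ satisfy $\log|T_i|\lesssim2^i$. The generic chaining bound \cite[Chapter 2]{Ta} is
\begin{equation}\label{chain}
\bbe\sup_TG\lesssim\mbox{diam}(T,d)+\sup_{\gamma\in T}\sum_{i\ge0}2^{i/2}d(\gamma,T_i).
\end{equation}
Second, let ${\cal H}=\{g:\int_0^1(g^2+g'^2)\le1\}$, and write $\dist_p$ for the distance in $L^p(0,1)$. By \cite{BS}, $\cal H$ is covered by $2^{2^i}$ balls of radius $C2^{-i}$ in the uniform norm. Talagrand's theorem on $2$-convex sets \cite[Section 4.1]{Ta} upgrades this to the existence of sets ${\cal H}_i$, with $|{\cal H}_i|\le2^{2^i}$, such that
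\begin{equation}\label{ell}
\sup_{g\in\cal H}\ \sum_{i\ge0}\big(2^i\dist_\infty(g,{\cal H}_i)\big)^2\lesssim1 .
\end{equation}
A finite set approximating a class may always be moved inside that class, at the cost of a constant factor in the distances. Our first step transfers \eqref{ell} to monotone functions.

\begin{lemma}\label{nets}
There are sets $T_i$ of paths, with $\log|T_i|\lesssim2^i$, such that every path $\gamma$ satisfies $\sum_{i\ge0}(2^i\dist_{3/2}(\gamma,T_i))^2\lesssim1$.
\end{lemma}

\begin{proof}
Let $\gamma^{(l)}(t)=\inf_{t'}(\gamma(t')+2^l|t-t'|)$, for $l\ge0$. This function is $2^l$-Lipschitz, with values in $[0,1]$. By the weak type maximal inequality for the measure $d\gamma$, it equals $\gamma$ outside a set of measure $C2^{-l}$. Hence $\gamma=\sum_{l\ge0}g_l$ in $L^{3/2}$, where $g_0=\gamma^{(0)}$ and $g_l=\gamma^{(l)}-\gamma^{(l-1)}$, and $g_l$ belongs to
$$
{\cal G}_l=\{g\in C2^{l/2}{\cal H}:\ |\{g\ne0\}|\le C2^{-l}\}.
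$$
On ${\cal G}_l$ we have $\dist_{3/2}\lesssim2^{-2l/3}\dist_\infty$. So \eqref{ell} provides sets ${\cal G}_{l,i}\subset{\cal G}_l$, of size at most $2^{2^i}$, such that
$$
\Big(\sum_{i\in\bbz}\big(2^i\dist_{3/2}(g,{\cal G}_{l,i})\big)^2\Big)^{1/2}\lesssim2^{l/2}2^{-2l/3}=2^{-l/6},\qquad g\in{\cal G}_l,
$$
where ${\cal G}_{l,i}=\{0\}$ for $i<0$. The sumset $T_i=\sum_l{\cal G}_{l,\,i-\lfloor l/12\rfloor}$ has $\log_2|T_i|\le24\cdot2^i$. By Minkowski's inequality, the $\ell^2$ norm of $(2^i\dist_{3/2}(\gamma,T_i))_i$ is at most $C\sum_l2^{l/12}2^{-l/6}\lesssim1$. Finally, move $T_i$ inside the set of paths.
\end{proof}

\begin{proposition}\label{top}
For any spectrum, $\bbe V_1\lesssim\|b\|_{4/3}$.
\end{proposition}

\begin{proof}
The canonical distance of $G$ is given by
$$
d(\gamma,\tilde\gamma)^2=4\sum_ks_k\int_0^1\sin^2\pi k(\gamma-\tilde\gamma)\,dt .
$$
Since $\sin^2z\le\min(1,|z|^{3/2})$,
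$$
d(\gamma,\tilde\gamma)\lesssim\sum_jb_j2^{-j/2}\min\big(1,(2^j\|\gamma-\tilde\gamma\|_{3/2})^{3/4}\big).
$$
In particular, the diameter is at most $C\|b\|_\infty$. Fix $\gamma$ and set
$$
\delta_i=\sum_{l\ge0}2^{-|i-l|/2}\big(2^l\dist_{3/2}(\gamma,T_l)+2^{-l}\big),\qquad y_{ij}=2^{j-i}\delta_i .
$$
Then $\|\delta\|_2\lesssim1$, and
$$
\sum_i2^{i/2}d(\gamma,T_i)\lesssim\sum_{i,j}b_j\,\delta_i^{1/2}\min\big(y_{ij}^{-1/2},y_{ij}^{1/4}\big).
$$
As $y_{i,j+1}=2y_{ij}$ and $y_{i+1,j}\le2^{-1/2}y_{ij}$, the matrix formed by these minima has bounded row and column sums. It is therefore bounded on $\ell^4$, and the double sum is at most $C\|b\|_{4/3}\|\delta\|_2^{1/2}$. Apply \eqref{chain}.
\end{proof}

\section{Many Rows}

Fix $1\le r\le m/2$, let $u=\lfloor\log_2(m/r)\rfloor$, and put
$$
A=u^{1/4}\|b\|_2+u^{3/4}\|b\|_\infty ,
$$
which we may assume positive. Our aim is to show that $\bbe V_r\lesssim rA$. We regard an $r$-family as a fluid, add a concave potential of its density and current, and remove the noise one scale at a time. A scale-by-scale Bellman equation also underlies the analysis of white noise in \cite{AGGT}. Here we need an inequality valid for any amplitudes, and we derive it from Gaussian integration by parts, as in Stein's risk identity \cite{St}.

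For nonnegative quadratic forms ${\cal C},Q$ on a Euclidean space, define
$$
\tr({\cal C}/Q)=\lim_{\tau\downarrow0}\mbox{Tr}\big({\cal C}(Q+\tau I)^{-1}\big)\in[0,\infty].
$$
This is additive and increasing in $\cal C$, and convex and homogeneous of degree $-1$ in $Q$. For a real linear form $\Lambda$, $\tr(\Lambda^2/Q)$ is the least $a$ such that $\Lambda^2\le aQ$.

\begin{lemma}\label{stein}
Let $\cal K$ be a finite-dimensional compact convex set, and let $Z$ be a centered Gaussian linear form with variance form $\cal C$. Let $R=R_1+R_2$, where $R_1,R_2$ are concave and continuous on $\cal K$, and $R_2$ is $C^2$ near $\cal K$ in its affine hull. With $Q_h=-D^2R_2(h)$, and with traces taken over the directions of that hull,
$$
\bbe\max_{\cal K}(Z+R)\le\sup_{h\in\cal K}\big(R(h)+\tr({\cal C}/Q_h)\big).
$$
\end{lemma}

\begin{proof}
Write $Z=\sum g_i\Lambda_i$, with $g_i$ iid standard normal. For $\tau>0$, let $h(g)$ be the unique maximizer of $Z+R-\tau|h|^2/2$. Adding the optimality inequalities at $h=h(g)$ and $h'=h(g')$ cancels $R_1$ and gives
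$$
(DR_2(h)-DR_2(h'))(h'-h)+\tau|h'-h|^2\le\sum_i(g_i'-g_i)\Lambda_i(h'-h).
$$
Hence $h(g)$ is Lipschitz, and $Q_h(\partial_ih)\le\Lambda_i(\partial_ih)$ almost everywhere. The latter implies $\Lambda_i(\partial_ih)\le\tr(\Lambda_i^2/Q_h)$. Integrating by parts,
$$
\bbe Z(h(g))=\sum_i\bbe\Lambda_i(\partial_ih)\le\bbe\tr({\cal C}/Q_{h(g)}).
$$
Add $\bbe R(h(g))$ and let $\tau\to0$.
\end{proof}

\noindent{\bf Families as flows.}
Extend a path by $\gamma(t+1)=\gamma(t)+1$, and fill in its jumps with segments. Its graph becomes a closed curve on the torus $(\bbr/\bbz)^2$, which carries the two probability measures $dt$ and $dx$. Averaging these over an $r$-family gives probability measures $\rho$ and $J$, respectively, such that
\begin{equation}\label{flow}
\partial_t\rho+\partial_xJ=0,\qquad \rho\le\frac1r\sum_{x\in{\cal A}_m}\delta_x\otimes dt .
\end{equation}
The equation holds because the curves are closed, and the inequality because the paths are disjoint. By continuity and monotone convergence, it suffices to bound the expected maximum over any finite set of families. Let $\cal K$ be the convex hull of the corresponding pairs $h=(\rho,J)$. All its elements satisfy \eqref{flow}.

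Let $\hat\rho(k,\omega)=\int e(-kx-\omega t)\,d\rho$. Expanding in Fourier series in time,
\begin{equation}\label{four}
\frac1r\sum_{i=1}^rG(\gamma_i)=\sum_k\sum_{\omega\in\bbz}\sqrt{s_k}\ \mbox{Re}\big(g_{k,\omega}\,\hat\rho(k,\omega)\big)
\end{equation}
in $L^2$, where the real and imaginary parts of the $g_{k,\omega}$ are iid standard normal. The sum of the terms with $\omega=0$ is at most $\sup_x\sum_k\sqrt{s_k}\,\mbox{Re}(g_{k,0}e(-kx))$. By the Salem-Zygmund bound on each dyadic block, this has mean at most
\begin{equation}\label{zero}
C\sum_jb_j2^{-j/2}\sqrt{j+1}\lesssim A .
\end{equation}
For $\nu\in\bbz$ and $j\ge\max(0,-\nu)$, with $2^j\le m/2$, let $Z_j^\nu$ be the part of \eqref{four} with
\begin{equation}\label{block}
2^j\le k<2^{j+1},\qquad 2^{j+\nu}\le|\omega|<2^{j+\nu+1}.
\end{equation}
These independent linear forms account for all the remaining terms. We shall prove that
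\begin{equation}\label{sector}
\bbe\max_{\cal K}\sum_jZ_j^\nu\lesssim2^{-|\nu|/4}A .
\end{equation}
Fix $\nu$, and let ${\cal C}_j$ be the variance form of $Z_j^\nu$, namely the sum of $s_k|\hat\rho(k,\omega)|^2$ over \eqref{block}.

\medskip
\noindent{\bf The potential.}
View $\rho$ and $J$ as periodic (generalized) densities on $\bbr^2$. Stretch time by the factor $2^\nu$ and replace $J$ by $2^{-\nu}J$, which preserves the equation in \eqref{flow}. Writing $\langle\cdot\rangle$ for the average over a period cell, we now have $\langle\rho\rangle=1$ and $\langle J\rangle=2^{-\nu}$.

For $y>0$, let $\rho_y,J_y$ be the convolutions of $\rho,J$ with the Poisson kernel $P_y(z)=y/(2\pi(y^2+|z|^2)^{3/2})$ of $\bbr^2$. They are positive and harmonic in $(x,t,y)$. They also inherit from $P_y$ the bound
\begin{equation}\label{harnack}
|\nabla\log\rho_y|,\ |\nabla\log J_y|\le\frac3{2y},\qquad \nabla=(\partial_x,\partial_t).
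\end{equation}
For $y\ge1/m$, the inequality in \eqref{flow} gives
\begin{equation}\label{cap}
\rho_y\le\frac1r\sum_{i\in\bbz}\frac{y}{\pi(y^2+(x-i/m)^2)}\le\frac{m+1/y}{r}\le2^{u+2}.
\end{equation}

Let $\alpha=3/4$ if $\nu\ge0$, and $\alpha=1/4$ if $\nu<0$. Let $\varepsilon=1/(8u)$ and $\beta=1-\alpha-\varepsilon\ge1/8$. Define
$$
F(\rho,J)=\rho^\beta J^\alpha,\qquad \Phi_h(y)=\langle F(\rho_y,J_y)\rangle .
$$
In a direction $(\dot\rho,\dot J)$, direct computation gives
\begin{equation}\label{hess}
-D^2F=F\left[\alpha\beta\Big(\frac{\dot J}J-\frac{\dot\rho}\rho\Big)^2+\varepsilon\beta\Big(\frac{\dot\rho}\rho\Big)^2+\varepsilon\alpha\Big(\frac{\dot J}J\Big)^2\right].
\end{equation}
Thus $\Phi_h(y)$ is concave in $h$, and we denote its negative Hessian in $h$ by $Q_{h,y}$. By Jensen's inequality,
\begin{equation}\label{jensen}
0<\Phi_h(y)\le2^{-\nu\alpha}.
\end{equation}
By periodicity, $\Phi_h''(y)=\langle\Delta_{x,t,y}F(\rho_y,J_y)\rangle$. Harmonicity and \eqref{hess} therefore give
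\begin{equation}\label{defect}
-\Phi_h''(y)\gtrsim\big\langle F(\rho_y,J_y)\,|\nabla\log(J_y/\rho_y)|^2\big\rangle .
\end{equation}
So $\Phi_h$ is concave in $y$ and, being positive on $(0,\infty)$, nondecreasing.

The form \eqref{hess} has stiffness of order $1$ against changes of the velocity $J/\rho$, but only of order $1/u$ against changes of the density. The next lemma shows that, because of the continuity equation, the main term of the trace sees the geometric mean of the two.

\begin{lemma}\label{trace}
For $h\in\cal K$ and $2^{-j-1}\le y\le2^{-j}$,
$$
\tr({\cal C}_j/Q_{h,y})\lesssim2^\nu b_j^2\Big[\big(\sqrt u+u2^{-j-\nu}\big)\Phi_h(y)+u^{3/2}4^{-j}|\Phi_h''(y)|\Big].
$$
\end{lemma}

\begin{proof}
Stretch both coordinates by $2^j$. The periods become $L=2^j$ in space and $L'=2^{j+\nu}\ge1$ in time. In this proof, $\rho,J$ denote the fields smoothed at level $y$, and $\dot\rho,\dot J$ denote a direction in $\cal K$, smoothed in the same way. Integrals in $x$ are over a period unless limits are shown. Set
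$$
v=J/\rho,\qquad \zeta=|\nabla\log v|,\qquad \eta=\dot J-v\dot\rho,\qquad F=F(\rho,J).
$$
By \eqref{harnack}, each of $\rho,J,v,F$ varies by a bounded factor over a bounded distance. Since $y\ge1/m$, \eqref{cap} gives $\rho^\varepsilon\le2$, whence
\begin{equation}\label{Fmin}
\frac{J}{1+v}\le\min(\rho,J)\le2F .
\end{equation}
This is the only use of the disjointness of the paths. By \eqref{hess}, the value $Q$ of $Q_{h,y}$ in our direction satisfies
\begin{equation}\label{q}
\int_0^{L'}q(t)\,dt\lesssim LL'Q,\qquad q(t):=\int F\Big(\frac{\eta^2}{J^2}+\frac{\dot\rho^2}{u\rho^2}\Big)dx .
\end{equation}

{\it Step 1: a transport equation.} Let $M$ be a fixed smooth, even probability density on $[-1/16,1/16]$, and let $f=M*\dot\rho$, the convolution being in $x$. As $\partial_t\dot\rho+\partial_x\dot J=0$,
$$
S:=\partial_tf+\partial_x(vf)=-M'*\eta+\big[v\,(M'*\dot\rho)-M'*(v\dot\rho)\big]+f\,\partial_xv .
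$$
The bracket is at most $Cv(x)\int_{x-1}^{x+1}\zeta\cdot\int_{x-1}^{x+1}|\dot\rho|$ in absolute value. With $\tilde\zeta(x,t)=\int_{x-2}^{x+2}\zeta(x',t)\,dx'$, Fubini's theorem gives
\begin{equation}\label{E}
\int\frac{|S|+v\zeta|f|}{1+v}\,dx\lesssim{\cal E}(t):=\int\frac{|\eta|+v\tilde\zeta|\dot\rho|}{1+v}\,dx .
\end{equation}

Fix a Schwartz function $\psi$ whose Fourier transform $\hat\psi$ equals $1$ on $1\le|\omega|\le2$ and is supported in $1/2\le|\omega|\le4$. For $k$ as in \eqref{block}, let $\kappa=k/L\in[1,2)$, and define
$$
\Theta(x,t)=e(-\kappa x)\psi(t_0-t),\qquad \Lambda_{k,t_0}=\int_\bbr\int f\,\Theta\,dx\,dt .
$$
This is a complex linear form in the direction. The Fourier multipliers of $M$ and of the Poisson kernel are bounded below on the block \eqref{block}. Hence, by Parseval's identity in $t_0$,
\begin{equation}\label{pars}
{\cal C}_j\lesssim\sum_{2^j\le k<2^{j+1}}\frac{s_k}{L^2L'}\int_0^{L'}|\Lambda_{k,t_0}|^2\,dt_0 .
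\end{equation}
To estimate $\Lambda_{k,t_0}$, we split its integrand with a fixed smooth cutoff $\chi(v)\in[0,1]$, equal to $1$ on $[1/8,8]$ and supported in $[1/16,16]$. Write $D=\partial_t+v\partial_x$, and note that $|Dv|\le(1+v)v\zeta$.

{\it Step 2: small and large velocities.} If $w>0$ lies outside $(1/8,8)$, then $|\omega+w\kappa|\gtrsim1+w$ on the support of $\hat\psi$. So the function
$$
\Psi(x,t,w)=(1-\chi(w))\int\frac{\hat\psi(\omega)\,e(-\kappa x+\omega(t_0-t))}{-2\pi i(\omega+w\kappa)}\,d\omega
$$
solves $(\partial_t+w\partial_x)\Psi=(1-\chi(w))\Theta$. Three integrations by parts in $\omega$ give
$$
|\Psi|+(1+w)|\partial_w\Psi|\lesssim(1+w)^{-1}(1+|t-t_0|)^{-3}.
$$
For $\varphi(x,t)=\Psi(x,t,v(x,t))$, we have $D\varphi=(1-\chi(v))\Theta+\partial_w\Psi\,Dv$, while $\iint fD\varphi=-\iint S\varphi$. Therefore \eqref{E} yields
\begin{equation}\label{nonres}
\Big|\iint(1-\chi(v))f\Theta\Big|\lesssim\int_\bbr\frac{{\cal E}(t)\,dt}{(1+|t-t_0|)^3}.
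\end{equation}

{\it Step 3: moderate velocities.} Let $N(t)=\int\chi(v)|f|\,dx$, a Lipschitz function. Since $\partial_t|f|+\partial_x(v|f|)=S\,\mbox{sgn}f$ almost everywhere,
$$
|N'(t)|\le\int\big(\chi(v)|S|+|f|\,|\chi'(v)|\,|Dv|\big)dx\lesssim{\cal E}(t).
$$
Set $T=\min(\sqrt u,L')\ge1$. The bound on $N'$ gives both
$$
\Big|\iint\chi(v)f\Theta\Big|\le\int_\bbr|\psi(t_0-t)|N(t)\,dt\lesssim N(t_0)+\int_\bbr\frac{{\cal E}(t)\,dt}{(1+|t-t_0|)^2}
$$
and $N(t_0)\lesssim\int_{t_0}^{t_0+T}({\cal E}+N/T)\,dt$. Together with \eqref{nonres}, and with the weight $w_T(t)=(1+|t|/T)^{-2}$, we obtain
\begin{equation}\label{lam}
|\Lambda_{k,t_0}|\lesssim\int_\bbr w_T(t-t_0)\Big({\cal E}(t)+\frac{N(t)}T\Big)dt .
\end{equation}

{\it Step 4: the trace.} By \eqref{Fmin}, and since $\rho\asymp J$ where $\chi(v)\ne0$,
$$
{\cal E}+\frac NT\lesssim\int F\Big(\frac{|\eta|}J+\Big(\tilde\zeta+\frac1T\Big)\frac{|\dot\rho|}\rho\Big)dx .
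$$
Moreover $\int F\tilde\zeta^2dx\lesssim\int F\zeta^2dx$. Hence, by the Cauchy-Schwarz inequality,
$$
\Big({\cal E}+\frac NT\Big)^2\lesssim q\,q^*,\qquad q^*(t):=\int F\Big(1+u\zeta^2+\frac u{T^2}\Big)dx .
$$
As $T\le L'$, the $L'$-periodization of $w_T$ is bounded. So \eqref{lam}, the Cauchy-Schwarz inequality in $t$, and \eqref{q} give
$$
|\Lambda_{k,t_0}|^2\lesssim Q\cdot LL'\int_\bbr w_T(t-t_0)\,q^*(t)\,dt .
$$
The coefficient of $Q$ does not depend on the direction. Treating the real and imaginary parts separately, it therefore bounds $\tr(|\Lambda_{k,t_0}|^2/Q_{h,y})$, up to a constant. Inserting this into \eqref{pars},
$$
\tr({\cal C}_j/Q_{h,y})\lesssim\Big(\sum_{2^j\le k<2^{j+1}}s_k\Big)L'\,\Big\langle F\Big(T+\frac uT+uT\zeta^2\Big)\Big\rangle .
$$
The factor in front of the average equals $2^\nu b_j^2$. Also $T\le\sqrt u$ and $u/T\le\sqrt u+u/L'$. Finally, $\langle F\zeta^2\rangle\lesssim4^{-j}|\Phi_h''(y)|$ by \eqref{defect}.
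\end{proof}

\noindent{\bf Removing the scales.}
The term involving $\Phi_h''$ will be absorbed by the increase of the potential from one scale to the next. Let $\mu=C_02^{\nu/2}A$, where $C_0$ is a large universal constant, and define
$$
{\cal R}_j(h)=\mu\int_0^1\Phi_h(\theta2^{-j})\,d\theta .
$$
This function is concave and continuous on $\cal K$, and $0\le{\cal R}_j\le\mu2^{-\nu\alpha}$ by \eqref{jensen}. Since $\Phi_h$ is concave and nondecreasing,
\begin{align*}
{\cal R}_{j-1}(h)-{\cal R}_j(h)&\ge\mu\int_0^{1/4}\big(\Phi_h(2\theta2^{-j})-\Phi_h(\theta2^{-j})\big)d\theta\\
&\ge\frac\mu{32}\,2^{-j}\Phi_h'(2^{-j-1})
\ge\frac\mu{32}\int_{1/2}^14^{-j}|\Phi_h''(\theta2^{-j})|\,d\theta .
\end{align*}
Condition on $\sum_{i<j}Z_i^\nu$, and apply Lemma \ref{stein} to $Z=Z_j^\nu$ and $R=\sum_{i<j}Z_i^\nu+{\cal R}_j$. For $R_2$ take the part of ${\cal R}_j$ with $1/2\le\theta\le1$. By the convexity of the trace in $Q$ and by Lemma \ref{trace}, the trace term is at most
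\begin{align*}
\frac4\mu\int_{1/2}^1\tr({\cal C}_j/Q_{h,\theta2^{-j}})\,d\theta
&\le\frac{C2^{\nu-\nu\alpha}b_j^2}\mu\big(\sqrt u+u2^{-j-\nu}\big)\\
&\quad+\frac{C2^\nu b_j^2u^{3/2}}{\mu^2}\big({\cal R}_{j-1}(h)-{\cal R}_j(h)\big).
\end{align*}
Since $b_j^2u^{3/2}\le A^2$, the last coefficient is at most $1$ for $C_0$ large. Thus
$$
\bbe\max_{\cal K}\Big(\sum_{i\le j}Z_i^\nu+{\cal R}_j\Big)\le\bbe\max_{\cal K}\Big(\sum_{i<j}Z_i^\nu+{\cal R}_{j-1}\Big)+\frac{C2^{\nu-\nu\alpha}b_j^2}\mu\big(\sqrt u+u2^{-j-\nu}\big).
$$
Now $\sum_jb_j^2(\sqrt u+u2^{-j-\nu})\le3A^2$, because $j+\nu\ge0$. Iterating over $j$,
$$
\bbe\max_{\cal K}\sum_jZ_j^\nu\lesssim2^{-\nu\alpha}\Big(\mu+\frac{2^\nu A^2}\mu\Big)\lesssim2^{\nu(1/2-\alpha)}A=2^{-|\nu|/4}A,
$$
which is \eqref{sector}. Summing over $\nu$ and adding \eqref{zero}, we have proved:

\begin{proposition}\label{many}
For any spectrum, any $1\le r\le m/2$, and $u=\lfloor\log_2(m/r)\rfloor$,
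$$
\bbe V_r\lesssim r\big(u^{1/4}\|b\|_2+u^{3/4}\|b\|_\infty\big).
$$
\end{proposition}

\section{Construction of Paths}

We build a random path as a sum of perturbations, one for each interval in the definition of $\Pi_u$. Each perturbation collects the $\ell^2$ norm of the amplitudes in its interval, and multiplies the density of the path by at most $3/2$. The basic step uses the Poisson equation and Lipschitz truncation, as Ambrosio, Stra and Trevisan \cite{AST} do for matchings.

We need the following form of the truncation (see \cite{DMS}). If $H\in W_0^{1,4}((0,1)^2)$ and $M>0$, then there is a $CM$-Lipschitz function $H_M$, vanishing on the boundary, with $|\{H\ne H_M\}|\lesssim M^{-4}\iint|\nabla H|^4$. By the Cauchy-Schwarz inequality on this set,
\begin{equation}\label{trunc}
\iint|\nabla H-\nabla H_M|^2\lesssim M^{-2}\iint|\nabla H|^4 .
\end{equation}

\begin{lemma}\label{step}
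Let $\ell,\delta>0$, and let $B$ be a noise whose spectrum is supported on $k\ge1/(32\ell)$. There is a $\delta$-Lipschitz function $f:\bbr\to[-\ell/2,\ell/2]$, depending on $B$ and on an independent auxiliary variable, with the following properties. For each $t$, $f(t)$ is uniform on $[-\ell/2,\ell/2]$, and its conditional density given $B$ is at most $3/(2\ell)$. For each $T\ge0$,
$$
\bbe\int_0^TB(f(t),dt)\gtrsim T\Big(\delta\sum_kks_k\Big)^{1/2}.
$$
\end{lemma}

\begin{proof}
Measure space in units of $\ell$ and time in units of $\ell/\delta$, and translate. By Brownian scaling, it is enough to treat $\ell=\delta=1$, with $f$ taking values in $[0,1]$, and with the frequencies $k$ in \eqref{noise} replaced by real numbers $\kappa_k\ge1/32$. Let $B^k$ be the $k$th term of \eqref{noise}, and set
$$
\Gamma(x,t)=-\sum_k\frac1{4\pi\kappa_k}\int_\bbr e^{-2\pi\kappa_k|t-t'|}\,\partial_xB^k(x,dt').
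$$
This is a stationary Gaussian field of class $C^1$, with $\Delta\Gamma=\partial_x\partial_tB$ in the sense of distributions. It satisfies $\sigma^2:=\bbe|\nabla\Gamma|^2=\pi\sum\kappa_ks_k$ and $\bbe\Gamma^2\lesssim\sigma^2$. We may assume $\sigma>0$.

Fix a smooth, nonnegative, nonzero function $\phi$ supported in $(0,1)^2$, and let $H=\phi\Gamma/\sigma$. Then $\bbe\iint|\nabla H|^4\lesssim1$. Stationarity gives $\bbe[\Gamma\nabla\Gamma]=0$, so $\bbe\iint\nabla H\cdot\nabla\Gamma=\sigma\iint\phi$. By \eqref{trunc}, replacing $H$ by $H_M$ changes the integral by at most a random quantity of mean $C\sigma/M$. Taking for $M$ a large constant,
$$
\bbe\max_h\iint_{(0,1)^2}\nabla h\cdot\nabla\Gamma\gtrsim\sigma,
$$
where $h$ ranges over the $\frac12$-Lipschitz functions vanishing on the boundary. This class is compact, convex and symmetric. Choose a measurable maximizer $h_0(\Gamma)$. Then $h=(h_0(\Gamma)-h_0(-\Gamma))/2$ is also a maximizer, and is odd in $\Gamma$.

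Let $\theta,U$ be uniform on $[0,1]$, independent of each other and of $B$. Apply this rule in each square $[0,1]\times[i+\theta,i+1+\theta]$, $i\in\bbz$, to define $h$ on $[0,1]\times\bbr$. Define $f$ by
$$
f(t)+h(f(t),t)=U .
$$
Then $f$ is $1$-Lipschitz. Given $(B,\theta)$, the density of $f(t)$ is $1+\partial_xh\le3/2$. Since $h$ is odd in $B$, the unconditional density is $1$. Given $(B,\theta)$, the mean of $\int_\theta^{\theta+1}B(f(t),dt)$ is, after integrating by parts,
$$
\int_0^1\big(B(x,\theta+1)-B(x,\theta)\big)dx+\int_\theta^{\theta+1}\!\!\int_0^1\partial_th\,\partial_xB\,dx\,dt .
$$
The first term is centered, and the second equals $\iint\nabla h\cdot\nabla\Gamma$. Finally, $f$ and the increments of $B$ are jointly stationary in time. Hence the expected integral over $[0,T]$ is linear in $T$, and its slope is the expected gain in one square, which is at least $c\sigma$.
\end{proof}

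\begin{proposition}\label{lower}
Let $N\ge1$. If $r=1$, or if $16(3/2)^Nr\le m$, then $\bbe V_r\gtrsim r\,\Pi_N(b)$.
\end{proposition}

\begin{proof}
Take a partition into intervals attaining $\Pi_N(b)$. Merging intervals and decreasing $N$ if necessary, we may assume that it is $I_1<\cdots<I_N$, with $\beta_g:=\|b\,{\bf 1}_{I_g}\|_2>0$ for all $g$. Put
$$
\ell_g=2^{-5-\min I_g},\qquad \delta_g^2=2^{-9}\beta_g^{4/3}\Big/\sum_{g'}\beta_{g'}^{4/3}.
$$
Then $\sum\ell_g\le1/16$ and $\delta_g\le1/16$.

Let $U'$ be uniform on $[0,1/m]$ and independent of $B$. The noise $B(x+U',t)$ is independent of $U'$. Write it as $\sum_gB_g(x,t)$, where the independent noise $B_g$ carries the dyadic blocks indexed by $I_g$. Let $\pi_g$ be the convolution of the uniform laws on $[-1/m,0]$ and on the intervals $[-\ell_{g'}/2,\ell_{g'}/2]$, $g'>g$. A frequency $k$ of $B_g$ satisfies $k\le m/2$ and $k\sum_{g'>g}\ell_{g'}/2\le1/32$, so that $|\hat\pi_g(k)|\ge(2/\pi)\cos(\pi/16)$. Therefore
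$$
\tilde B_g(x,t)=\int B_g(x+z,t)\,\pi_g(dz)
$$
is a noise whose spectrum is comparable to that of $B_g$.

{\it The path.} Start from $\gamma_0(t)=U+t/8$, where $U$ is an independent uniform variable on $[1/16,1/8]$. Let ${\cal F}_g$ be generated by $U$, by $B_1,\dots,B_g$, and by the auxiliary variables used in the first $g$ steps. Given ${\cal F}_{g-1}$, set
$$
E_g=\{t\in[0,1]:|\gamma_{g-1}'(t)-1/8|\le1/16\},\qquad \tau_g(t)=|E_g\cap[0,t]| .
$$
Conditionally on ${\cal F}_{g-1}$, the process $\int_0^t\tilde B_g(x+\gamma_{g-1}(t'),dt')$ has the law of $\tilde B_g$. Indeed, the shift only rotates the increments of each planar Brownian motion $(W_k,W_k')$ by deterministic angles. Separating the increments on $E_g$ from the others, write this process as
$$
B_g^\circ(x,\tau_g(t))+B_g^c(x,t).
$$
Extend $B_g^\circ$ to all times by independent increments. Given ${\cal F}_{g-1}$, it then has the law of $\tilde B_g$, and is independent of the centered process $B_g^c$. Apply Lemma \ref{step} to $B_g^\circ,\ell_g,\delta_g$ to obtain $f_g$, and let
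$$
\gamma_g(t)=\gamma_{g-1}(t)+f_g(\tau_g(t)).
$$
The derivative changes only on $E_g$, and there by at most $1/16$. By induction, $0\le\gamma_g'\le1/4$ almost everywhere. Moreover $|\gamma_N-\gamma_0|\le1/32$, so $\gamma_N+U'$ takes values in $[0,1)$. Hence
$$
\gamma(t)=\lfloor m(\gamma_N(t)+U')\rfloor/m
$$
is a path.

{\it Its density.} Given $B$, $U'$ and ${\cal F}_{g-1}$, the law of $f_g(\tau_g(t))$ is at most $3/2$ times the uniform law on $[-\ell_g/2,\ell_g/2]$. So the density of $\gamma_N(t)$ given $(B,U')$ is at most $16(3/2)^N$, and $\bbp(\gamma(t)=x\,|\,B)\le16(3/2)^N/m$. Under either hypothesis, Lemma \ref{frac} applies conditionally on $B$, and gives $\bbe V_r\ge r\,\bbe G(\gamma)$.

{\it Its gain.} Given ${\cal F}_{g-1}$, the variable $f_g(\tau_g(t))$ is uniform on $[-\ell_g/2,\ell_g/2]$, for each $t$. This has two consequences.

First, its conditional mean vanishes for all $t$, and hence so does that of its derivative, for almost all $t$. The increments $\gamma_g'-\gamma_{g-1}'$ are thus orthogonal, and $\bbe\int_0^1(\gamma_g'-1/8)^2dt\le\sum_{g'}\delta_{g'}^2=2^{-9}$. By Chebyshev's inequality, $\bbe\tau_g(1)\ge1/2$ for all $g$.

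Second, given ${\cal F}_g$, the displacement $\gamma(t)-U'-\gamma_g(t)$ has law $\pi_g$ for each $t$. Indeed, the later perturbations are successively uniform, and given ${\cal F}_N$ the rounding error $\gamma(t)-U'-\gamma_N(t)$ is uniform on $[-1/m,0]$. The integrands below have uniformly bounded variation, so conditional expectation commutes with the Stieltjes integrals. As $B_g^c$ contributes nothing to the mean,
\begin{align*}
\bbe\int_0^1B_g(\gamma(t)-U',dt)&=\bbe\int_0^1\tilde B_g(\gamma_g(t),dt)\\
&=\bbe\int_0^{\tau_g(1)}B_g^\circ(f_g(t),dt)\gtrsim\delta_g^{1/2}\beta_g .
\end{align*}
Summing over $g$ gives $\bbe G(\gamma)\gtrsim(\sum_g\beta_g^{4/3})^{3/4}$.
\end{proof}

\section{The Limiting Shape}

Return to the spectrum \eqref{sk}, and let $1\le r\le m/2$ and $u=\lfloor\log_2(m/r)\rfloor$. Split the noise according to $b=b'+b''$. To the first part apply $V_r\le rV_1$ and Proposition \ref{top}. To the second apply Proposition \ref{many} and \eqref{sup}. This gives $\bbe V_r\lesssim rK_u(b)$.

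Conversely, if $u\ge5$, then Proposition \ref{lower} applies with $N=u-4\ge u/5$, and Lemma \ref{seq} gives $\bbe V_r\gtrsim rK_u(b)$. If $u\le4$, apply Proposition \ref{lower} with $N=1$ to $r_0=\max(1,\lfloor m/32\rfloor)$, which satisfies $r/32\le r_0\le r$. Concavity and $V_m=0$ give $V_r\ge V_{r_0}/2$, and again $\bbe V_r\gtrsim rK_u(b)$.

To isolate a single row, let $l\ge1$ and suppose that $r'=2^lr\le m/2$. Since the rows are nonincreasing,
\begin{equation}\label{sandwich}
\frac{V_{r'}-V_r}{r'-r}\le Y_r\le\frac{V_r}r .
\end{equation}
The value of $u$ associated with $r'$ is $u-l\ge1$, and $\Pi_{u-l}\ge(1+l)^{-3/4}\Pi_u$ by Lemma \ref{seq}. Therefore
$$
\bbe(V_{r'}-V_r)\ge r\,\Pi_u(b)\big(c\,2^l(1+l)^{-3/4}-C\big)\ge r\,\Pi_u(b),
$$
once $l$ is a large enough universal constant. We have thus arrived at:

\begin{theorem}\label{main}
Let $(X_n)_{n\ge0}$ be a stationary, irreducible, aperiodic, cyclic Markov chain on $m\ge2$ ordered letters. Let $(Y_r)$ be its limiting shape \eqref{limit}, and let $(b_i^*)_{i\ge1}$ be the decreasing rearrangement of the amplitudes defined by \eqref{sk} and \eqref{bj}. For $1\le r\le m/2$ and $u=\lfloor\log_2(m/r)\rfloor$,
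$$
\frac{\bbe(Y_1+\cdots+Y_r)}r\asymp K_u(b)=\Big(\sum_{i\le u}(b_i^*)^{4/3}\Big)^{3/4}+u^{1/4}\Big(\sum_{i>u}(b_i^*)^2\Big)^{1/2}.
$$
If moreover $r\le c_0m$, then $\bbe Y_r=-\bbe Y_{m+1-r}\asymp K_u(b)$. The constant $c_0>0$ and the implied constants are universal.
\end{theorem}

The sequence $b$ has $\lfloor\log_2m\rfloor$ entries, so $K_u(b)=\|b\|_{4/3}$ when $r=1$. At $r=\lfloor m/2\rfloor$ we have $u=1$ and $K_u(b)\asymp\|b\|_2$. In general, Lemma \ref{seq} gives $K_u(b)\lesssim u^{1/4}\|b\|_2$. Also, $\bbe Y_r\ge0$ for $r\le m/2$, by \eqref{sym} and the ordering of the rows.

For the lazy walk, which stays put with probability $1/2$ and otherwise moves to a random neighbor on the cycle, $\lambda_k=\cos^2(\pi k/m)$ and $s_k\asymp k^{-2}$. Then $b_j\asymp1$ on every complete dyadic block, and $b_j\lesssim1$ on an incomplete last block. These observations give:

\begin{corollary}\label{cor}
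In the setting of Theorem \ref{main}, let $\sigma=\bbe V_{\lfloor m/2\rfloor}/\lfloor m/2\rfloor$ be the average of the expected rows in the top half.

\noindent (i) The length $LI_n$ of the longest weakly increasing subsequence satisfies $(LI_n-n/m)/\sqrt n\Rightarrow Y_1$, with $\bbe Y_1\asymp\|b\|_{4/3}$, whereas $\sigma\asymp\|b\|_2$.

\noindent (ii) For $r\le m/2$, $0\le\bbe Y_r\lesssim\sigma(\log(m/r))^{1/4}$. Consequently, for $x>0$,
$$
\frac1m\,\#\{1\le r\le m:\ |\bbe Y_r|\ge x\sigma\}\le2e^{-cx^4}.
$$

\noindent (iii) For the lazy walk, $\sigma\asymp(\log m)^{1/2}$, and $\bbe Y_r\asymp\sigma(\log(m/r))^{1/4}$ for $r\le c_0m$. Hence the exponent $4$ in (ii) cannot be increased.
\end{corollary}

\begin{Rem}
The variable $V_r/r$ is the supremum of a Gaussian process with variances at most $\sum_ks_k$, so its own variance is at most $\sum_ks_k$. For the lazy walk this sum is bounded. By \eqref{sandwich}, the estimate in (iii) then holds for $Y_r$ itself, with probability tending to $1$ as $m\to\infty$, for any choice of $r=r(m)\le c_0m$. In all our statements, $n$ tends to infinity before $m$ does.
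\end{Rem}

\begin{Rem}
For $m=2$, with switching probability $a$, the only amplitude is $b_0=\frac12\sqrt{(1-a)/a}$, and the theorem reduces, up to a constant, to the scale found in \cite{ChG,HL1}. When $(1-|\lambda_k|^2)/|1-\lambda_k|^2$ does not depend on $k$, which is the GUE case of \cite{HL2}, the sequence $b^*$ decays geometrically, and all the norms $K_u(b)$ are comparable. In general, the expected top row has the order of $\sigma$, as it does under the semicircle law, exactly when $\|b\|_{4/3}$ has the order of $\|b\|_2$.
\end{Rem}

\begin{thebibliography}{99}

\bibitem{AKT} M. Ajtai, J. Koml\'os and G. Tusn\'ady, On optimal matchings, {\it Combinatorica} 4 (1984), 259--264.

\bibitem{AST} L. Ambrosio, F. Stra and D. Trevisan, A PDE approach to a 2-dimensional matching problem, {\it Probab. Theory Related Fields} 173 (2019), 433--477.

\bibitem{ABP} O. Angel, R. Balka and Y. Peres, Increasing subsequences of random walks, {\it Math. Proc. Cambridge Philos. Soc.} 163 (2017), 173--185.

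\bibitem{AGGT} V. Armegioiu, M. Goldman, F. Grotto and D. Trevisan, Exact asymptotics for the 2D Euclidean random matching problem, arXiv:2609.08717.

\bibitem{BS} M. Sh. Birman and M. Z. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, {\it Mat. Sb.} 73 (1967), 331--355.

\bibitem{COPW} X. Cheng, F. Otto, M. Palmieri and A. Wachtel, A geometrically linear approximation of min-max optimal matching, arXiv:2609.08680.

\bibitem{ChG} G. P. Chistyakov and F. G\"otze, Distribution of the shape of Markovian random words, {\it Probab. Theory Related Fields} 129 (2004), 18--36.

\bibitem{DMS} L. Diening, J. M\'alek and M. Steinhauer, On Lipschitz truncations of Sobolev functions (with variable exponent) and their selected applications, {\it ESAIM Control Optim. Calc. Var.} 14 (2008), 211--232.

\bibitem{GGN} S. Ganguly, V. Ginsburg and K. Nam, Last passage percolation in hierarchical environments, arXiv:2411.08018.

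\bibitem{Ho} T. Holmstedt, Interpolation of quasi-normed spaces, {\it Math. Scand.} 26 (1970), 177--199.

\bibitem{HK} C. Houdr\'e and D. Kidonakis, Markovian random words, a Gaussian random matrix model and beyond, arXiv:2610.12950.

\bibitem{HL1} C. Houdr\'e and T. J. Litherland, Asymptotics for the length of the longest increasing subsequence of a binary Markov random word, arXiv:1110.1324.

\bibitem{HL2} C. Houdr\'e and T. J. Litherland, On the limiting shape of Young diagrams associated with Markov random words, arXiv:1110.4570.

\bibitem{Jo} K. Johansson, Discrete orthogonal polynomial ensembles and the Plancherel measure, {\it Ann. of Math.} 153 (2001), 259--296.

\bibitem{Ku} G. Kuperberg, Random words, quantum statistics, central limits, random matrices, {\it Methods Appl. Anal.} 9 (2002), 99--118.

\bibitem{LS} T. Leighton and P. Shor, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms, {\it Combinatorica} 9 (1989), 161--187.

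\bibitem{MS} S. J. Montgomery-Smith, The distribution of Rademacher sums, {\it Proc. Amer. Math. Soc.} 109 (1990), 517--522.

\bibitem{Sh} P. W. Shor, How to pack better than Best Fit: tight bounds for average-case on-line bin packing, {\it Proc. 32nd IEEE Symposium on Foundations of Computer Science} (1991), 752--759.

\bibitem{St} C. M. Stein, Estimation of the mean of a multivariate normal distribution, {\it Ann. Statist.} 9 (1981), 1135--1151.

\bibitem{Ta} M. Talagrand, {\it Upper and Lower Bounds for Stochastic Processes}, Springer, 2014.

\bibitem{TW} C. A. Tracy and H. Widom, On the distributions of the lengths of the longest monotone subsequences in random words, {\it Probab. Theory Related Fields} 119 (2001), 350--380.

\end{thebibliography}

\end{document}
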